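# Certifying the Prior: The Sample Cost of Safe Prior-Guided Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors are used in hyperparameter optimization (HPO) to stop searching sooner, ideally without harm when they are wrong. We study how much a prior can save if the returned configuration must be $\epsilon$-best with probability $1-\delta$ whether or not the prior is right. For every model of the response surface and every assignment of costs to fidelities, one covering program determines the cost under an accurate prior, up to a logarithmic factor and a change of confidence level. In particular, if $T$ is the characteristic time that governs best-arm identification as $\delta\to0$, a budget of $O(T\log(2+T)\log(1/\delta))$ suffices at every confidence level. There is no term for the number of configurations or the size of the model. An inaccurate prior adds a cost linear in its cumulative prediction error and never affects correctness. For $d$-dimensional linear models, priors of entropy $H$, and $\exp(-d^{1/10})\le\delta\le10^{-3}$, the worst-case cost is

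$$\Theta\Big(\frac d{\epsilon^2}\Big(\min\{H,d\}+\log d\,\log\frac1\delta\Big)\Big).$$

Thus an untrusted prior over performance values can lower the cost from $d^2/\epsilon^2$ to $d\log d/\epsilon^2$, and the logarithm is necessary. A prior that only names the best configuration saves at most a constant factor in the worst case.

## 1 Introduction

An HPO run rarely starts without prior knowledge. Earlier tasks, experts and pretrained learning-curve models all predict how configurations will perform. Such predictions can show where to look, and they can show when to stop. The second use is the one that shortens a run, but it is also the one in which a wrong prediction does damage.

Hennig et al. [1] ask how the quality of a prior translates into evaluations saved, and whether the savings can be made robust to misleading priors. They add a prior-dependent stopping rule to Successive Halving and model each configuration separately. Under a misleading prior their method respects its budget cap, while its error guarantee rests on an accuracy assumption for the surrogate.

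We require the error guarantee to hold for every response surface in the model, however wrong the prior is. We call such an algorithm *safe*. For unrelated configurations, classical lower bounds leave a safe algorithm little to gain from a prior (Section 7.1). Configurations are usually related, however, through shared hyperparameter effects, a kernel, or their low-fidelity behavior. We show that the gain can then be large, and we quantify it.

A likelihood-based stopping rule waits until *all* competing surfaces fit the data poorly at the same time, so it pays for the size of the model. Safety only requires that *each fixed* competitor be caught with high probability. If the prior predicts the performance values, random spot checks of these values achieve this, and the size of the model disappears from the cost.

**Contributions.** We obtain three results.

1. We bound the safe cost under an accurate prior from both sides, for arbitrary models and fidelity costs (Theorem 6.2, Corollary 6.3).
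2. We give a safe algorithm whose cost grows linearly with the prediction error of an arbitrary forecaster, without knowing that error (Theorem 6.4).
3. For linear models we determine the worst-case trade-off between prior entropy and cost up to universal constants (Theorem 6.5). We also separate priors on values from priors on the location of the optimum (Theorem 6.6).

## 2 Related Work

Our results draw on (i) best-arm identification, (ii) priors in HPO, and (iii) the verification of untrusted claims.

### 2.1 Structured Best-Arm Identification

As $\delta\to0$, the cost of identification is governed by a characteristic time [2, 3, 4]. At moderate confidence this quantity can be much too optimistic [5, 6]. The finite-confidence upper bounds we know for general arm sets or model classes contain an additional size term, such as the logarithm of the number of arms, a Gaussian width, or a log covering number [6, 7, 8]. We show that an accurate prior removes this term.

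Maiti, Xu and Jamieson [9] estimate the norm of a linear reward on the Euclidean ball with $O(d\log(1/\delta)/\epsilon^2)$ samples, although identification needs order $d^2/\epsilon^2$. This is an instance of the effect that we establish for all models. The preprint [10] compares value estimation with identification for further action sets. Theorem 6.6 is related to that comparison.

### 2.2 Priors in HPO

The methods $\pi$BO [11] and PriorBand [12] use priors on the location of the optimum. Hennig et al. [1], following Atsidakou et al. [13], put priors on mean performance. They also suggest learning-curve foundation models [14] as surrogates, and Theorem 6.4 allows such forecasters. The preprint [15] studies fixed-budget error exponents with ranking advice.

### 2.3 Verification and Certificates

Karnin [16] splits structured bandit problems into finding and verifying an answer. Goldwasser et al. [17] show that verifying can be cheaper than learning. The closest work is that of Christ, Reichman and Shafer [18], who verify smooth bandit strategies by checking a claimed vector of means at several precisions. Spreading effort over precisions in this way goes back to Levin [19].

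We combine this device with optimal designs, show that the combination is nearly optimal in every model, and prove that its logarithmic overhead is unavoidable. Our covering program is a noisy analogue of randomized certificate complexity [20]. The use of an online forecaster follows the estimation-to-decisions approach [21], and one lower bound uses a uniform form of soft covering [22].

## 3 Background

**Multi-Fidelity HPO.** Let $\mathcal K$ be a finite set of configurations and $\mathcal Q$ a finite set of configuration–fidelity pairs. We identify a configuration with its full-fidelity pair, so $\mathcal K\subseteq\mathcal Q$. Evaluating $q\in\mathcal Q$ costs $c_q\ge1$.

**Designs.** A design is a vector $w\in[0,\infty)^{\mathcal Q}$. Its cost and seminorm are

$$c(w)=\sum_qc_qw_q,\qquad \|h\|_w^2=\sum_qw_qh(q)^2 .$$

**Standard Tools.** We use three classical facts about a $d$-dimensional linear space $V$ of functions.

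- *Carathéodory.* If $V\subseteq\mathbb R^{\mathcal Q}$, every design can be replaced by one with the same cost, the same seminorm on $V$, and at most $1+d(d+1)/2$ support points.
- *Kiefer–Wolfowitz* [23]. If $V\subseteq\mathbb R^{\mathcal Q}$, some probability vector $\lambda$ satisfies $\max_qh(q)^2\le d\|h\|_\lambda^2$ for all $h\in V$.
- *Vapnik–Chervonenkis* [24, 25]. The sets $\{h>0\}$, $h\in V$, have VC dimension at most $d$. For $K$ i.i.d. points, the largest difference between their empirical and true probabilities has expectation $O(\sqrt{d/K})$.

Logarithms are natural unless marked. The symbols $C$, $c_0$, $\lesssim$ and $\Theta$ involve only universal constants.

## 4 Problem Setting

**Bandit Model.** The unknown surface $f$ lies in a known, arbitrary set $\mathcal F\subseteq[-1,1]^{\mathcal Q}$. Evaluating $q$ returns $f(q)$ plus independent $\mathcal N(0,1)$ noise. Write $\Delta_f(j)=\max_{i\in\mathcal K}f(i)-f(j)$. Configuration $j$ is *$\epsilon$-best* for $f$ if $\Delta_f(j)\le\epsilon$.

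**Objective (Safe Identification).** An adaptive, randomized algorithm is *$\delta$-safe* if, for every $f\in\mathcal F$,

$$\mathbb P_f\big(\text{it stops and returns }J\text{ with }\Delta_f(J)>\epsilon\big)\le\delta .$$

We assume $\delta\le1/4$. A run that never returns an answer has infinite cost.

**Priors and Safe Cost.** For a distribution $\Pi$ over surfaces, $S_\delta(\Pi)$ is the infimum of all $N$ such that some $\delta$-safe algorithm stops within cost $N$ with probability at least $3/4$ when $f\sim\Pi$. The algorithm may depend on $\Pi$. For a single predicted surface $\nu\in[-1,1]^{\mathcal Q}$ we write $S_\delta(\nu)$.

**Forecasters.** A forecaster maps past observations to a surface $g$ in a set $\mathcal G\subseteq[-1,1]^{\mathcal Q}$. Let $g_t$ be its forecast before the evaluation $q_t$. It has *error $(I,r)$ at $f$* if every adaptive sequence of boundedly many evaluations satisfies

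$$\mathbb E_f\sum_t\big(g_t(q_t)-f(q_t)\big)^2\le I+r\,\mathbb E_f\sum_tc_{q_t}. \tag{1}$$

For example, the posterior mean under a prior $\Pi$ on $\mathcal F$ satisfies (1) for every $r\ge0$ with

$$I=4\log\frac1{\Pi(U)},\qquad U=\{f':(f'(q)-f(q))^2\le rc_q/2\text{ for all }q\}. \tag{2}$$

This standard bound is proved in Appendix B.3.

**Witnesses.** A pair $(j,w)$ is a *witness* for $g$ if $\|f-g\|_w\ge1$ for every $f\in\mathcal F$ with $\Delta_f(j)>\epsilon$. Let $T(g)$ be the least cost $c(w)$ of a witness. Up to a conventional factor of 2, this is the characteristic time.

Let $d$ be the dimension of a linear space containing $\mathcal F$ and all predicted surfaces. The choice $d=|\mathcal Q|$ is always possible. Put

$$\Lambda(T)=\log(2+\min\{T,d\}).$$

**Remark (What Is Trusted).** Correctness relies on the model $\mathcal F$. The prior and the forecaster affect only the cost.

## 5 Auditing a Prior

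Suppose $\|f-g\|_w\ge1$. The discrepancy may consist of many small errors or a few large ones. Algorithm 1 therefore checks a few random pairs precisely and many random pairs coarsely. A probe continues only while it looks suspicious.

**Algorithm 1: Spot-Check$(g,w,\kappa)$**, for $\kappa\in[1,\infty]$.

1. Accept if $w=0$. Otherwise set $D=2+\min\{c(w),\kappa|\operatorname{supp}w|\}$ and $R=\lceil\log(512D)\rceil$.
2. For each $q\in\operatorname{supp}w$ and each $n\in\{1,2,4,\dots\}$ with $w_q/\kappa\le n\le8c(w)/c_q$, start an independent Poisson$(8w_q/n)$ number of $(q,n)$-probes.
3. A probe evaluates $q$ in fresh batches of size $64n$. It ends after the first batch at which its running mean is within $1/(2\sqrt n)$ of $g(q)$. If this has not happened after $R$ batches, it raises an alarm.
4. Reject at the first alarm, or if the next evaluation would raise the cost above $2^{18}c(w)\log_2D$. Otherwise accept.

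The procedure **Audit$(g,w,\beta)$** first reduces the support of $w$ by Carathéodory's theorem. It then runs Spot-Check$(g,3w,2)$ independently $\lceil4\log(1/\beta)\rceil$ times, and accepts if more than half of the runs accept. For $\beta\le1/4$ its cost never exceeds

$$N_{\rm audit}(w,\beta)=C_1\,c(w)\,\Lambda(c(w))\log(1/\beta),$$

where $C_1$ is universal.

An inaccurate prior has to be corrected before it can pass an audit. Algorithm 2 does this with a rule that assigns to each $g\in\mathcal G$ a witness $(j(g),w(g))$ and an exploration design $u(g)$ with $c(u(g))\le1$.

**Algorithm 2: Forecast-and-Audit.** For stages $k=1,2,\dots$, with $N_k=2^kN_0$ and $\beta_k=\delta/(2k^2)$:

1. Restart the forecaster and draw $t$ uniformly from $\{1,\dots,N_k\}$.
2. Take $t-1$ steps. In each step, with current forecast $g$, evaluate $q$ with probability $u(g)_q$, and evaluate nothing with the remaining probability.
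3. Let $g$ be the resulting forecast. If $N_{\rm audit}(w(g),\beta_k)\le N_k$, run Audit$(g,w(g),\beta_k)$ and return $j(g)$ if it accepts.

## 6 Theoretical Guarantees

We first state the guarantees of the audit, then treat accurate and inaccurate priors, and finally give matching lower bounds for linear models. All proofs are in Appendix B.

**Lemma 6.1 (Audit).** Let $g$ be a predicted surface and $f$ the true one.

1. Spot-Check$(g,w,\kappa)$ accepts with probability at most $\exp(-\min\{\kappa,\|f-g\|_w^2-\frac12\})$. If $\|f-g\|_w^2\le2^{-13}$, it accepts with probability at least $0.9$.
2. Audit$(g,w,\beta)$ accepts with probability at most $\beta$ if $\|f-g\|_w^2\ge1$, and at least $1-\beta$ if $\|f-g\|_w^2\le2^{-15}$.

**Accurate Priors.** When several answers are acceptable, it can help to randomize the witness. A *$\delta$-certificate* for $\nu$ is a random pair $(J,w)$ such that

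$$\mathbb E\Big[\mathbf 1\{\Delta_f(J)>\epsilon\}\,e^{-\|f-\nu\|_w^2}\Big]\le\delta\qquad\text{for all }f\in\mathcal F. \tag{3}$$

Let $W_\delta(\nu)$ be the infimum of all $W$ for which some $\delta$-certificate has $c(w)\le W$ almost surely. This program involves no adaptivity, and its constraints are linear in the law of $(J,w)$.

**Theorem 6.2 (Safe Cost of an Accurate Prior).** For every model, all costs, every $\epsilon\ge0$, every $\nu$ and every $\eta\in(0,1)$,

$$2\eta\,W_{2\delta^{1-\eta}}(\nu)\ \le\ S_\delta(\nu)\ \le\ C\,W_{\delta/2}(\nu)\log\big(2+W_{\delta/2}(\nu)\big).$$

**Corollary 6.3 (Characteristic Time at Finite Confidence).** Let $(j,w)$ be a witness for $\nu$ of cost $T$. There is a $\delta$-safe algorithm that, whenever $\|f-\nu\|_w^2\le2^{-15}$, stops with probability at least $1-\delta$ within cost

$$C_1\,T\,\Lambda(T)\log(1/\delta).$$

Conversely, if $\nu\in\mathcal F$ has only one $\epsilon$-best configuration and $\delta\le1/64$, then $S_\delta(\nu)\ge\frac14T(\nu)\log(1/\delta)$.

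The converse is the classical change-of-measure bound. The first part shows that it is attainable up to one logarithm in every model.

**Inaccurate Priors.** Many models are convex and symmetric, meaning $\mathcal F=-\mathcal F$. Examples are bounded linear, kernel and Lipschitz classes, and classes defined by bounds on low-fidelity bias. For such a model, let $\rho(f)$ be the least cost of a design $w$ such that

$$h\in16\mathcal F,\ \|h\|_w<1\ \Longrightarrow\ |h(i)-h(j)|\le\epsilon+\Delta_f(i)+\Delta_f(j)\quad\text{for all }i,j\in\mathcal K. \tag{4}$$

**Theorem 6.4 (Prior Quality and Budget).** Algorithm 2 is $\delta$-safe for every forecaster. Suppose the forecaster has error $(I,r)$ at $f\in\mathcal F$. The design rule and $N_0$ can be chosen without knowing $f$, $I$ or $r$ so that the following hold.

1. Let $\mathcal F$ be arbitrary and $\bar T=\max\{1,\sup_{g\in\mathcal G}T(g)\}<\infty$. If $r\le c_0/\bar T$, then
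$$\mathbb E_f[\text{cost}]\lesssim\bar T\Big(I+\Lambda(\bar T)\log\frac1\delta\Big).$$
2. Let $\mathcal F\supseteq\mathcal G$ be convex and symmetric, and $0<\epsilon\le1$. Put $m=\lceil\log_2(16/\epsilon)\rceil$ and $\rho=\max\{1,\rho(f)\}$. If $r\le c_0/(m\rho)$, then
$$\mathbb E_f[\text{cost}]\lesssim\rho\Big(mI+\Lambda(\rho)\log\frac{\log(3+\rho)}\delta\Big).$$
Conversely, if safety is required on $33\mathcal F$, then $S_\delta(f)\ge\frac18\rho(f)\log\frac1{16\delta}$.

Each upper bound is a sum of the cost of correcting the prior and the cost of checking the result. Only the first depends on prior quality, and only the second depends on $\delta$.

**Linear Models.** A *$d$-dimensional linear model* has a finite set $\mathcal Q=\mathcal K\subset\mathbb R^d$ and unit costs. Its class $\mathcal F$ consists of all maps $x\mapsto\langle\theta,x\rangle$ bounded by 1 in absolute value on $\mathcal K$. In the next two theorems, $d$ exceeds a universal constant, $0<\epsilon\le1/20$ and $\delta\le10^{-3}$.

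**Theorem 6.5 (Exact Worst-Case Trade-off).** Let $H\ge0$ and $\log(1/\delta)\le d^{1/10}$. The supremum of $S_\delta(\Pi)$, over $d$-dimensional linear models and finitely supported priors $\Pi$ on $\mathcal F$ of entropy at most $H$, is

$$\Theta\Big(\frac d{\epsilon^2}\Big(\min\{H,d\}+\log d\,\log\frac1\delta\Big)\Big).$$

Linear models have $T(\nu)\le4d/\epsilon^2$ for all $\nu\in\mathcal F$. Taking $H=0$ and $\epsilon$ constant therefore shows that the logarithms in Theorem 6.2 and Corollary 6.3 are necessary, even for an algorithm designed for the true surface.

**Theorem 6.6 (Naming the Optimum Is Not Enough).** There are a $d$-dimensional linear model, a surface $\nu\in\mathcal F$ with best configuration $x_0$, and a witness $(x_0,w)$ for $\nu$ of cost $4d/\epsilon^2$, with the following property. For every $\delta$-safe algorithm there is an $f\in\mathcal F$ such that:

- $x_0$ is the unique best configuration of $f$, and $\|f-\nu\|_w^2\le2000$;
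- with probability at least $1/2$, the algorithm spends more than $c_0d^2/\epsilon^2$ on $f$.

So a correct but untrusted statement of the optimum does not improve the worst-case order. The theorem also shows that the accuracy required in Corollary 6.3 is optimal up to a constant factor.

## 7 Comparison of Prior-Free and Prior-Guided Identification

### 7.1 From Unrelated to Structured Configurations

Take $\mathcal Q=\mathcal K$, unit costs, $\mathcal F=[-1,1]^{\mathcal K}$ and $\epsilon=0$. Let $\nu$ have a unique best configuration $j^*$ with $\nu(j^*)<1$. Raising one configuration at a time shows that $T(\nu)\ge\sum_{j\ne j^*}\Delta_\nu(j)^{-2}$. Prior-free elimination matches the resulting lower bound up to iterated logarithms of the gaps [26]. Large safe savings are therefore impossible when configurations share nothing.

Linear models behave differently. At a fixed small $\delta$, their worst-case costs are as follows.

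| Untrusted information | Safe cost when it is right |
|---|---|
| None | $\Theta(d^2/\epsilon^2)$ |
| The best configuration | $\Theta(d^2/\epsilon^2)$ |
| A prior over surfaces, of entropy $H\le d$ | $\Theta(d(H+\log d)/\epsilon^2)$ |
| The surface | $\Theta(d\log d/\epsilon^2)$ |

This gives a formal reason to place priors on performance values, as in [1], when the aim is to stop early.

### 7.2 Robustness to Misleading Priors

A misleading prior cannot break the error guarantee, and its effect on cost can be capped as well. Run our algorithm $A$ alongside any $\delta'$-safe baseline $B$, and fix $\gamma>0$. Count the spending of $A$ with weight $1/\gamma$. Always advance the algorithm whose weighted total would be smaller after its next evaluation, and return the first answer.

The combination is $(\delta+\delta')$-safe. Neither weighted total ever exceeds $\min\{\text{cost}_A/\gamma,\text{cost}_B\}$, so the total cost is at most

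$$\min\{(1+1/\gamma)\,\text{cost}_A,\ (1+\gamma)\,\text{cost}_B\}.$$

In particular, the combination terminates whenever the baseline does.

## 8 Conclusion

An accurate but untrusted prior reduces identification to the checking of a certificate. The cost of that check is given by a covering program, up to a logarithm that cannot be avoided in general. Errors in the prior add a separate learning cost and leave correctness intact.

**Limitations & Broader Impact.** The model class is trusted. Evaluations must be independently repeatable, and we do not model the reuse of checkpoints. The range of the surface is normalized to the order of the noise, so the bounds need not be sharp for nearly noiseless evaluations. The linear dependence on prior error is shown to be tight in the worst case, not for each individual prior. The constants are large, and we report no experiments. The results may help to design stopping rules that save computation without weakening their guarantees.

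## Overview of the Appendix

Appendix A lists the notation. Appendices B.1–B.3 prove the results for general models. Appendices B.4 and B.5 construct two hard linear models, and B.6 deduces Theorems 6.5 and 6.6.

## A List of Symbols

| Symbol | Description |
|---|---|
| $\mathcal K,\ \mathcal Q,\ c_q$ | Configurations, configuration–fidelity pairs, costs |
| $\mathcal F,\ f,\ \Delta_f$ | Model, true surface, gaps |
| $\nu,\ \Pi,\ g$ | Predicted surface, prior, forecast |
| $w,\ c(w)$ | Design and its cost |
| $S_\delta,\ W_\delta,\ T$ | Safe cost, certificate cost, witness cost |
| $(I,r)$ | Forecaster error |
| $\Lambda,\ \rho$ | Audit overhead, complexity defined by (4) |

## B Theoretical Guarantees

### B.1 Behavior of the Audit

*Proof of Lemma 6.1.* Put $h=f-g$, so $|h|\le2$. The case $w=0$ is trivial. Imagine running all probes to completion. Spot-Check accepts exactly when there is no alarm and the total cost respects the cap.

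**A Single Probe.** Call a $(q,n)$-probe *large* if $nh(q)^2\ge1$, and *small* if $nh(q)^2\le1/16$.

A large probe can end after batch $k$ only if its mean deviates from $f(q)$ by at least $1/(2\sqrt n)$ in the direction of $g(q)$. This has probability at most $e^{-8k}$. Summing over $k$, a large probe raises an alarm with probability at least $1/2$.

A small probe survives batch $k$ only if its mean deviates from $f(q)$ by at least $1/(4\sqrt n)$. This has probability at most $2e^{-2k}\le e^{-k}$. Hence a small probe uses at most two batches in expectation, and raises an alarm with probability at most $e^{-R}$.

**Rejecting a Wrong Surface.** Call $q\in\operatorname{supp}w$ *relevant* if $h(q)^2\ge c_q/(2c(w))$. The other pairs contribute at most $1/2$ to $\|h\|_w^2$.

For relevant $q$, let $z=\max\{w_q/\kappa,h(q)^{-2}\}$, and let $n$ be the least element of $\{1,2,4,\dots\}$ with $n\ge z$. Since $1/4\le z\le2c(w)/c_q$, we have $n\le4z\le8c(w)/c_q$. Thus $n$ is used in step 2, and the $(q,n)$-probes are large. Their expected number of alarms is at least

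$$\frac12\cdot\frac{8w_q}{4z}=\min\{\kappa,w_qh(q)^2\}.$$

The total number of alarms is Poisson. Summing over relevant $q$, its mean is at least $\min\{\kappa,\|h\|_w^2-\frac12\}$. This gives the first bound.

**Accepting an Accurate Surface.** Let $\|h\|_w^2\le2^{-13}$. We bound three events.

First, the expected number of probes that are not small is at most

$$\sum_q\ \sum_{n:\,nh(q)^2>1/16}\frac{8w_q}n\le256\|h\|_w^2\le\frac1{32}.$$

Second, the expected number of all probes is at most $16\sum_q\min\{w_q,\kappa\}\le16D$. So some small probe raises an alarm with probability at most $16De^{-R}\le1/32$.

Third, let $\lambda_q=c_qw_q/c(w)$, and let $m_q$ be the number of values of $n$ used for $q$. Then $m_q\le4+\log_2\min\{\kappa/\lambda_q,\ 2+c(w)\}$. Jensen's inequality gives

$$\sum_q\lambda_qm_q\le4+\log_2D\le5\log_2D.$$

The small probes therefore have expected total cost at most

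$$\sum_{q,n}\frac{8w_q}n\cdot128\,n\,c_q\le5\cdot2^{10}c(w)\log_2D .$$

By Markov's inequality they exceed the cap with probability less than $1/32$.

The rejection probability is thus at most $3/32<0.1$, which proves part 1.

**Amplification.** Reducing the support does not change $\|h\|_w$. If $\|h\|_w^2\ge1$, each run of Spot-Check$(g,3w,2)$ accepts with probability at most $e^{-2}$. If $\|h\|_w^2\le2^{-15}$, each accepts with probability at least $0.9$. Since $2(\frac12-e^{-2})^2>\frac14$, Hoeffding's inequality gives part 2. ∎

### B.2 Safe Cost of an Accurate Prior

*Proof of Theorem 6.2.*

**Upper Bound.** Draw $(J,w)$ from a $\delta/2$-certificate and run Spot-Check$(\nu,w,\infty)$. Return $J$ if it accepts, and return nothing otherwise. By Lemma 6.1 and (3), the error probability under any $f\in\mathcal F$ is at most $e^{1/2}\delta/2\le\delta$. Under $\nu$, the algorithm stops with probability at least $0.9$ within cost $2^{18}c(w)\log_2(2+c(w))$. Take the infimum over certificates.

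**Lower Bound.** This part does not use the boundedness of $\mathcal F$. Take a $\delta$-safe algorithm, let $\mathcal A$ be the event that it stops within cost $N$, and suppose $\mathbb P_\nu(\mathcal A)\ge3/4$. Truncate the run before its cost exceeds $N$. Let $y_t$ be its observations and $n$ its vector of evaluation counts.

Fix $f\in\mathcal F$, and put

$$h=f-\nu,\qquad X=\sum_th(q_t)(y_t-\nu(q_t)),\qquad V=\|h\|_n^2 .$$

The run has bounded length, so $\mathbb E_\nu e^{sX-s^2V/2}=1$ for every real $s$. The likelihood ratio of $f$ to $\nu$ is $e^{X-V/2}$. For $s=(1-\eta)/\eta$ we have the identity

$$e^{-sV/2}=\big(e^{X-V/2}\big)^{1-\eta}\big(e^{-sX-s^2V/2}\big)^{\eta}.$$

Let $\mathcal B=\mathcal A\cap\{\Delta_f(J)>\epsilon\}$. Hölder's inequality gives

$$\mathbb E_\nu\big[\mathbf 1_{\mathcal B}\,e^{-sV/2}\big]\le\mathbb P_f(\mathcal B)^{1-\eta}\le\delta^{1-\eta}.$$

Since $s\le1/\eta$, the law of $(J,n/(2\eta))$ under $\mathbb P_\nu(\cdot\mid\mathcal A)$ is a $2\delta^{1-\eta}$-certificate. Its cost is at most $N/(2\eta)$. ∎

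*Proof of Corollary 6.3.* Return $j$ if Audit$(\nu,w,\delta)$ accepts. The first claim follows from Lemma 6.1.

For the converse, Theorem 6.2 with $\eta=1/2$ gives $S_\delta(\nu)\ge W_{2\sqrt\delta}(\nu)$. Let $(J,w)$ be a $2\sqrt\delta$-certificate and $j^*$ the $\epsilon$-best configuration of $\nu$. Condition (3) for $f=\nu$ gives $\mathbb P(J=j^*)\ge3/4$. Put $\bar w=\mathbb E[w\mid J=j^*]$. If $\Delta_f(j^*)>\epsilon$, then (3) and Jensen's inequality give

$$e^{-\|f-\nu\|_{\bar w}^2}\le\tfrac83\sqrt\delta\le\delta^{1/4}.$$

Hence $(j^*,4\bar w/\log(1/\delta))$ is a witness. ∎

### B.3 Inaccurate Priors

*Proof of (2).* Let $p_f$ be the likelihood of the observations under $f$, and let $p_\Pi=\int p_{f'}\,d\Pi(f')$. Restricting this integral to $U$ and applying Jensen's inequality gives

$$\mathbb E_f\log\frac{p_f}{p_\Pi}\le\log\frac1{\Pi(U)}+\frac r4\,\mathbb E_f\sum_tc_{q_t}.$$

By the chain rule, the left side equals $\mathbb E_f\sum_t\mathrm{KL}(\mathcal N(f(q_t),1)\,\|\,P_t)$, where $P_t$ is the posterior predictive law. This law has mean $g_t(q_t)$. By Hoeffding's lemma it is sub-Gaussian with variance proxy 2. The variational formula for KL divergence therefore bounds each term below by $(g_t(q_t)-f(q_t))^2/4$. ∎

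*Proof of Theorem 6.4.*

**Safety.** Condition on the forecast $g$ of stage $k$. If $\Delta_f(j(g))>\epsilon$, then $\|f-g\|_{w(g)}\ge1$, so the audit accepts with probability at most $\beta_k$. Finally, $\sum_k\beta_k\le\delta$.

**A General Cost Bound.** Suppose that numbers $A$ and $T_0$ satisfy $r\le1/(16A)$ and, for all $g\in\mathcal G$,

$$\|f-g\|_{u(g)}^2\le1/A\ \Longrightarrow\ c(w(g))\le T_0\ \text{ and }\ \|f-g\|_{w(g)}^2\le2^{-15}. \tag{5}$$

Put $Y=C_1T_0\Lambda(T_0)$. Let $k^*$ be the first stage with $N_k\ge16AI$ and $N_k\ge Y\log(2k^2/\delta)$. Both conditions persist in later stages, because the logarithm at most doubles from one stage to the next.

Each exploration step has expected cost at most 1. Applying (1) to $N_k$ steps shows that the forecast chosen in stage $k$ satisfies

$$\mathbb E\|f-g\|_{u(g)}^2\le I/N_k+r.$$

For $k\ge k^*$ this is at most $1/(8A)$. By Markov's inequality, (5) and Lemma 6.1, such a stage stops with probability at least $1-\frac18-\beta_k\ge\frac34$.

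Stages are independent, and stage $k$ has expected cost at most $2N_k$. The total expected cost is therefore at most $6N_{k^*}$.

To bound $N_{k^*}$, put $y=Y/N_0$. If $2^k\le2y\log(2k^2/\delta)$, then $\log k\lesssim2^{k/2}$ gives $2^k\lesssim y\log(1/\delta)+y^2$. Substituting this back gives $2^k\lesssim y\log(\log(3+y)/\delta)$. By the minimality of $k^*$,

$$\mathbb E_f[\text{cost}]\lesssim N_0+AI+Y\log\frac{\log(3+Y/N_0)}\delta. \tag{6}$$

In the rules below, the feasible pairs $(g,w)$ form closed sets, so cheapest designs exist and can be selected measurably. We set $0/c(0)=0$.

**Part 1.** Let $(j(g),w(g))$ be a cheapest witness, and let $u(g)=w(g)/c(w(g))$. Then (5) holds with $A=2^{15}\bar T$ and $T_0=\bar T$. Apply (6) with $N_0=\lceil\bar T\Lambda(\bar T)\rceil$.

**Part 2: The Design Rule.** Put $a_l=2^{m-l}\epsilon$ for $0\le l\le m$, so $a_0\ge16$ and $a_m=\epsilon$. Consider the condition

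$$|h(i)-h(j)|\le\tfrac14\big(a_l+\Delta_g(i)+\Delta_g(j)\big)\quad\text{for all }i,j\in\mathcal K. \tag{7}$$

Let $w_l$ be a cheapest design such that every $h\in2\mathcal F$ with $\|h\|_{w_l}<1$ satisfies (7) at level $l$. Let $j(g)$ maximize $g$ on $\mathcal K$, and set

$$w(g)=w_m,\qquad u(g)=\frac1m\sum_{l=1}^m\frac{w_l}{c(w_l)}.$$

Take any $f\in\mathcal F$ with best configuration $j^*$, and put $h=f-g\in2\mathcal F$. If $h$ satisfies (7) at level $l$, then

$$\Delta_f(i)=\Delta_g(i)-\Delta_g(j^*)+h(j^*)-h(i)\le\tfrac54\Delta_g(i)+\tfrac14a_l. \tag{8}$$

Taking $l=m$ and $i=j(g)$ shows that $(j(g),w(g))$ is a witness.

**Part 2: Verifying (5).** Let $A=2^{21}m\rho$ and $T_0=64\rho$, and suppose $\|h\|_{u(g)}^2\le1/A$. Condition (7) holds at level 0 because $|h|\le2$. Suppose it holds at level $l<m$. By (8),

$$\epsilon+\Delta_f(i)+\Delta_f(j)\le2\big(a_{l+1}+\Delta_g(i)+\Delta_g(j)\big).$$

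Let $w^*$ attain $\rho(f)$. If $h'\in2\mathcal F$ and $\|h'\|_{64w^*}<1$, then (4) applies to $8h'$, and so $h'$ satisfies (7) at level $l+1$. Consequently $c(w_{l+1})\le64\rho$, and

$$\|h\|_{w_{l+1}}^2\le m\,c(w_{l+1})\,\|h\|_{u(g)}^2\le2^{-15}.$$

In particular, $h$ satisfies (7) at level $l+1$. The last step of this induction gives (5). Apply (6) with $N_0=1$.

**Part 2: The Converse.** Let $h\in16\mathcal F$ violate the conclusion of (4), say $h(i)-h(j)>\epsilon+\Delta_f(i)+\Delta_f(j)$. Both $f\pm2h$ lie in $33\mathcal F$. Compare any configuration $k$ with $i$ under $f+2h$, and with $j$ under $f-2h$. This gives

$$\Delta_{f+2h}(k)+\Delta_{f-2h}(k)\ge2\big(h(i)-h(j)\big)-\Delta_f(i)-\Delta_f(j)>2\epsilon .$$

So every answer is wrong for at least one of the two surfaces. Any $2\sqrt\delta$-certificate for $f$ in the model $33\mathcal F$ therefore satisfies $\mathbb Ee^{-4\|h\|_w^2}\le4\sqrt\delta$. By Jensen's inequality,

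$$\|h\|_{\mathbb Ew}^2\ge\tfrac18\log\tfrac1{16\delta}.$$

This holds for every violating $h$, so $c(\mathbb Ew)\ge\frac18\rho(f)\log\frac1{16\delta}$. Apply the lower bound of Theorem 6.2 with $\eta=1/2$. ∎

### B.4 The Logarithmic Overhead Is Necessary

In the rest of the appendix, $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

**Proposition B.1.** Under the assumptions of Theorem 6.5, some $d$-dimensional linear model has $S_\delta(0)\ge c_0\,d\log d\,\log(1/\delta)/\epsilon^2$.

*Proof.* Let $\mathcal K$ consist of the unit vectors $\mathbf 1_S/\sqrt{|S|}$ with $S\subseteq\{1,\dots,d\}$ and $1\le|S|\le d^{1/4}$.

Suppose a $\delta$-safe algorithm stops within $N$ evaluations with probability at least $3/4$ under $\theta=0$. We may assume $N\le d^{5/4}/\epsilon^2$, since otherwise the claimed bound holds. Truncate the run at $N$. Unless stated otherwise, probabilities refer to $\theta=0$.

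For queries $x_t$ and observations $y_t$, define the running sums

$$n_i=\sum_tx_{t,i}^2,\qquad Z_i=\sum_tx_{t,i}y_t,\qquad G_{ij}=\sum_tx_{t,i}x_{t,j}\ge0.$$

Then $\sum_in_i\le N$ and $\sum_{i,j}G_{ij}\le d^{1/4}N$.

**Alternatives at Many Scales.** Let $s$ range over the powers of two in $[d^{1/8},d^{1/4}]$. Their number is $m=\Theta(\log d)$. At scale $s$ put $p=s/d$ and $\alpha=2\epsilon/\sqrt s$. Let $\theta=\alpha\mathbf 1_S$, where $S$ contains each coordinate independently with probability $p$. We will use

$$p^2\alpha^2d^{1/4}N\le4d^{-1/4}. \tag{9}$$

Put $\ell_i=\exp(\alpha Z_i-\alpha^2n_i/2)$. The likelihood ratio of $\alpha\mathbf 1_S$ to $0$ is

$$L_S=\prod_{i\in S}\ell_i\cdot\exp\Big(-\alpha^2\sum_{i<j,\ i,j\in S}G_{ij}\Big).$$

**Some Scale Is Neglected.** Call coordinate $i$ *heavy* if at some time $\alpha^2n_i>1$ or $\alpha Z_i>1$.

The process $Z_i^4-6n_iZ_i^2+3n_i^2$ is a martingale. At any bounded stopping time, Cauchy–Schwarz therefore gives $\mathbb EZ_i^4\le36\,\mathbb En_i^2$. Stop when $\alpha Z_i$ first exceeds 1, just before $\alpha^2n_i$ would exceed 1, or at the end of the run, whichever comes first. This is a stopping time because $n_i$ is predictable. By Markov's inequality, with $n_i$ now denoting the final value,

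$$\mathbb P(i\text{ is heavy})\le37\,\mathbb E\min\{1,\alpha^4n_i^2\}.$$

We have $p=4\epsilon^2/(d\alpha^2)$, and $\alpha^{-2}$ doubles from one scale to the next. Hence

$$\sum_sp\min\{1,\alpha^4n_i^2\}=\frac{4\epsilon^2}d\sum_s\min\{\alpha^{-2},\alpha^2n_i^2\}\le\frac{16\epsilon^2n_i}d .$$

Summing over $i$, some scale satisfies

$$p\,\mathbb E[\text{number of heavy coordinates}]\le a:=\frac{592\,\epsilon^2N}{md}.$$

Fix this scale.

**A Good Event.** Let $\tilde\ell_i$ be the martingale $\ell_i$ stopped when $i$ becomes heavy, and put $Y=p\sum_i(\tilde\ell_i-1)$. Before it is stopped, $\ell_i\le e$. By Minkowski's inequality, each increment of $Y$ has conditional variance at most

$$\Big(pe\sum_i\sqrt{e^{\alpha^2x_{t,i}^2}-1}\Big)^2\le2e^2p^2\alpha^2d^{1/4}.$$

By (9), $\mathbb EY^2=o(1)$. Also, $\mathbb P(\max_t\alpha|y_t|>1)\le2Ne^{-s/(8\epsilon^2)}=o(1)$.

So with probability at least $\frac34-\frac18-o(1)\ge\frac12$, all of the following hold:

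- the algorithm has returned some $J$;
- at most $8a/p$ coordinates are heavy;
- $|Y|\le1$, and $\tilde\ell_i\le e^2$ for all $i$.

**The Likelihood Ratio on the Good Event.** Let $O$ be the set of coordinates that are not heavy and lie outside the support of $J$. Put $k=d-|O|$, so $pk\le8a+o(1)$. Then

$$L:=\sum_{S\subseteq O}p^{|S|}(1-p)^{d-|S|}L_S=(1-p)^k\prod_{i\in O}(1-p+p\ell_i)\cdot\mathbb E_{S'}\exp\Big(-\alpha^2\!\!\sum_{i<j,\ i,j\in S'}\!\!G_{ij}\Big).$$

Here $S'$ contains each $i\in O$ independently with probability $p\ell_i/(1-p+p\ell_i)\le ep$. By Jensen's inequality and (9), the last factor is at least $e^{-o(1)}$.

For the product, use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, together with $p^2d=o(1)$:

$$\sum_{i\in O}\log(1-p+p\ell_i)\ge Y-p\sum_{i\notin O}(\tilde\ell_i-1)-o(1)\ge-1-(e^2-1)pk-o(1).$$

Since $(1-p)^k\ge e^{-2pk}$, we obtain $\log L\ge-72a-2$.

**Conclusion.** Under the random alternative, the algorithm thus returns a $J$ whose support misses $S$ with probability at least $\frac12e^{-72a-2}$.

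If $s/2\le|S|\le2s$, the surface belongs to $\mathcal F$ and its best value is at least $\alpha\sqrt{s/2}>\epsilon$. Such a $J$ has value 0 and is then an error. By the Chernoff bound, the size condition fails with probability at most $2e^{-s/8}\le\delta$. Safety gives

$$\tfrac12e^{-72a-2}\le2\delta .$$

For $\delta\le10^{-3}$ this implies $72a\ge\frac12\log(1/\delta)$, which is the claim. ∎

### B.5 A Hidden Optimum

Put $n=d-1$ and $\Gamma=\mathcal N(0,100\epsilon^2\,\mathrm{Id}_n/n)$. Let $9\log d\le H\le d/500$ and $K=\lfloor e^H\rfloor$.

**Construction.** Draw $\theta_1,\dots,\theta_K$ independently from $\Gamma$, and put $x_k=\theta_k/\|\theta_k\|_2$. With positive probability both of the following hold.

- (a) $5\epsilon\le\|\theta_k\|_2\le20\epsilon$ and $|\langle\theta_k,x_l\rangle|\le\epsilon$ for all $k\ne l$.
- (b) For every polynomial $P$ of degree at most 2, the fraction of indices $k$ with $P(\theta_k)>0$ is within $\xi=Cd/\sqrt K$ of $\Gamma(P>0)$.

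Indeed, Gaussian tail bounds show that (a) fails with probability at most $2Ke^{-n/4}+2K^2e^{-n/200}=o(1)$. The polynomials form a space of dimension at most $d^2$, so (b) holds with probability at least $1/2$ by the Vapnik–Chervonenkis bound. Fix such a draw.

Let $x_0$ be the unit vector in the remaining coordinate of $\mathbb R^d$, and let $\mathcal K=\{x_0,\dots,x_K\}$. For $\theta\in\mathbb R^n$, define the linear surface

$$f_\theta(x_0)=2\epsilon,\qquad f_\theta(x_k)=\langle\theta,x_k\rangle\quad(k\ge1).$$

By (a), $f_{\theta_k}\in\mathcal F$, and its only $\epsilon$-best configuration is $x_k$. Let $\Pi$ be uniform on these $K$ surfaces. Its entropy is at most $H$.

**Proposition B.2.** Let $N=nH/(2000\epsilon^2)$. Every $\delta$-safe algorithm stops within $N$ evaluations with probability at most $\frac14+\delta$, both when $f\sim\Pi$ and when $f=f_\theta$ with $\theta\sim\Gamma$.

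*Proof.* Truncate the run at $N$, and set $J=x_0$ if it has not stopped. Let $L_\theta$ be the likelihood ratio of $f_\theta$ to $f_0$. Put

$$\bar L=\int L_\theta\,d\Gamma(\theta),\qquad R(\theta)=L_\theta/\bar L,\qquad M=K^{1/4}.$$

**Little Is Learned Under $\Gamma$.** When $\theta\sim\Gamma$, the expectation of $\log R(\theta)$ is the mutual information between $\theta$ and the transcript. The posterior is Gaussian, with covariance at most that of $\Gamma$. Each evaluation thus contributes at most $50\epsilon^2/n$, and $\mathbb E_\Gamma\log R(\theta)\le H/40$.

Since $\mathbb P_\Gamma(R(\theta)<u)\le u$, the negative part of $\log R(\theta)$ has mean at most 1. Markov's inequality and $\log M\ge H/5$ give

$$\mathbb P_\Gamma(R(\theta)>M)\le\frac{1+H/40}{H/5}=\frac18+o(1). \tag{10}$$

**Transfer to $\Pi$.** For every transcript, $\log R$ is a polynomial of degree at most 2 in $\theta$. Write $\min\{R,M\}=\int_0^M\mathbf 1\{R>u\}\,du$ and apply (b). For every transcript and every answer $J$,

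$$\frac1K\sum_{k:\,x_k\ne J}R(\theta_k)\ge\int\min\{R,M\}\,d\Gamma-M\xi-\frac MK\ge\mathbb P_\Gamma\big(R(\theta)\le M\mid\text{transcript}\big)-o(1).$$

The last step uses that $R$ is the posterior density with respect to $\Gamma$, and that $K\ge d^8$.

Let $\mathcal A$ be any event determined by the transcript. Multiply by $\bar L\,\mathbf 1_{\mathcal A}$, take expectations under $f_0$, and use (10). For large $d$,

$$\mathbb P_\Pi\big(\mathcal A,\ \Delta_f(J)>\epsilon\big)\ge\mathbb P_\Gamma(\mathcal A)-\tfrac14. \tag{11}$$

**Conclusion.** Take $\mathcal A$ to be the sure event. Then (11) shows that, under $\Pi$, the algorithm stops with a correct answer with probability at most $1/4$. By safety it stops with a wrong answer with probability at most $\delta$. This proves the first claim.

Now take $\mathcal A$ to be the event of stopping. The left side of (11) is at most $\delta$, which proves the second claim. ∎

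### B.6 The Trade-off in Linear Models

Let $\lambda$ be the Kiefer–Wolfowitz design of a linear model, and put $w=4d\lambda/\epsilon^2$. If $f$ and $g$ are linear and $\|f-g\|_w\le1$, then $\max_x|f(x)-g(x)|\le\epsilon/2$. Hence any maximizer of $g$, together with $w$, is a witness for $g$. In particular, $T(g)\le4d/\epsilon^2$.

*Proof of Theorem 6.5.*

**Upper Bound.** If $H\le d$, use the posterior mean as the forecaster. By (2) with $r=0$, it has error $(4\log(1/\Pi(f)),0)$ at $f$. Average part 1 of Theorem 6.4 over $f\sim\Pi$, use $\Lambda\le\log(2+d)$, and apply Markov's inequality.

If $H>d$, ignore the prior. Put $z=2d+3\log(1/\delta)$, reduce the support of $w$ to $O(d^2)$ points, and evaluate each $x$ exactly $\lceil zw_x\rceil$ times. For the least-squares estimate $g$, the quantity $z\|f-g\|_w^2$ is bounded by a $\chi^2$ variable with at most $d$ degrees of freedom. It is therefore at most $z$ with probability at least $1-\delta$. Returning a maximizer of $g$ is thus $\delta$-safe and costs $O(d(d+\log(1/\delta))/\epsilon^2)$.

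**Lower Bound.** Proposition B.1 uses a prior of entropy 0 and gives the term $d\log d\log(1/\delta)/\epsilon^2$. Put $H'=\min\{H,d/500\}$. If $H'<9\log d$, this term already dominates $d\min\{H,d\}/\epsilon^2$ up to a constant. Otherwise, Proposition B.2 with $H'$ gives a prior of entropy at most $H$ whose safe cost is at least $(d-1)H'/(2000\epsilon^2)$. The larger of the two lower bounds is at least half their sum. ∎

*Proof of Theorem 6.6.* Use the model of Appendix B.5 with $H=d/500$. Take $\nu=f_0$ and the witness $(x_0,w)$ above.

For $\theta\sim\Gamma$ we have $\mathbb E\|f_\theta-\nu\|_w^2\le400d/n\le500$. Moreover, $\max_k|\langle\theta,x_k\rangle|\le\epsilon$ with probability at least $1-2Ke^{-n/200}=1-o(1)$. So with $\Gamma$-probability at least $0.7$, the surface $f_\theta$ lies in $\mathcal F$, has $x_0$ as its unique best configuration, and satisfies $\|f_\theta-\nu\|_w^2\le2000$.

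By Proposition B.2, the probability of stopping within $nH/(2000\epsilon^2)$ evaluations, averaged over these surfaces, is at most $(\frac14+\delta)/0.7<\frac12$. One of them is the required $f$. ∎
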